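# Doubly logarithmic thresholds for coercive quadratic ISS Lyapunov functions of linear analytic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exponentially stable analytic semigroup $T$ on a Hilbert space has a coercive quadratic Lyapunov function if its generator $A$ is dissipative, but not in general. We determine how much dissipativity may be lost. Such a function exists if $\|T(t)\|\le 1+O((\log\log\frac1t)^{-2})$ as $t\to0$. It also exists if, for some $c>0$,
$$\operatorname{Re}\langle Ax,x\rangle\le\varepsilon\|Ax\|\|x\|+\exp(\exp(c/\varepsilon))\|x\|^2$$
for all $\varepsilon\in(0,1]$ and $x\in D(A)$. A third sufficient condition is that $\lambda(\lambda-A)^{-1}$ lies within $O(1/\log\log\lambda)$ of the corresponding operator of a contraction semigroup as $\lambda\to\infty$. Counterexamples show that all three rates are optimal among bounds with natural monotonicity properties. Under each condition, and for Hilbert input spaces, $L^2$-input-to-state stability is equivalent to the existence of a coercive quadratic $L^2$-ISS Lyapunov function.

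**Keywords:** infinite-dimensional systems, input-to-state stability, Lyapunov methods, analytic semigroups, $H^\infty$-calculus

## 1 Introduction

Input-to-state stability (ISS) of a distributed parameter system is usually certified by a Lyapunov function, see the survey [21]. For linear systems with $\infty$-admissible input operators, Bachmann and Mironchenko [4] proved that ISS yields a coercive ISS Lyapunov function. For computations and interconnections, however, one wants this function to be quadratic.

Mironchenko and Schwenninger [22] studied this question for analytic semigroups on Hilbert spaces. They constructed coercive quadratic ISS Lyapunov functions under the hypothesis that the semigroup is similar to a contraction semigroup. This hypothesis is necessary, and it can fail. By results of Callier, Grabowski and Le Merdy, it is equivalent to boundedness of the $H^\infty$-calculus, see [10, Section 7.3] and [14].

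In practice the hypothesis is verified in one of two ways. The first is an energy estimate $\operatorname{Re}\langle Ax,x\rangle\le C\|x\|^2$, see e.g. [20, Proposition 3.7]. For operators with rough coefficients, one often obtains only
$$\operatorname{Re}\langle Ax,x\rangle\le\varepsilon\|Ax\|\|x\|+C(\varepsilon)\|x\|^2,\qquad x\in D(A),\ \varepsilon\in(0,1], \tag{1}$$
with $C(\varepsilon)\to\infty$ as $\varepsilon\to0$.

The second way is to write $A=A_0+F$ with $A_0$ dissipative. Lower order perturbations preserve the calculus [1], and the usual contour argument works whenever $\int^\infty\|F(\lambda-A_0)^{-1}\|\,d\lambda/\lambda<\infty$. For a monotone bound, this requires decay faster than $1/\log\lambda$. On the other hand, McIntosh and Yagi [19] showed that a small relative bound alone does not suffice. Further positive results require mapping properties in fractional domain spaces [7] or a condition on the singular values of $FA_0^{-1}$ [13].

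In discrete time, Badea [5] obtained similarity to a contraction from a square summable nearness condition on the powers. Closest to our question is the work of Chalmoukis, Tsikalas and Yakubovich [6] on Kreiss constants near one. They obtain similarity when the Kreiss constant tends to one suitably fast and the resolvent satisfies a growth restriction.

**Contribution.** *For exponentially stable analytic semigroups on Hilbert spaces, we determine the exact rates at which dissipativity, contractivity, or closeness to a contraction semigroup may fail while a coercive quadratic Lyapunov function is still guaranteed.* In (1), the threshold is $C(\varepsilon)=\exp(\exp(c/\varepsilon))$. For the overshoot $\|T(t)\|-1$, it is $(\log\log\frac1t)^{-2}$. For perturbations, it is $1/\log\log\lambda$. The last result closes, for this class of generators, the gap in rates between the lower order perturbation theorem and the counterexample of McIntosh and Yagi.

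All three conditions follow from one integral criterion, proved in Section 3. The proof splits the state repeatedly into a low and a high frequency part. Each split may create some energy, and a weighted search tree orders the splits so that the total gain stays bounded. Section 4 derives the three conditions and their consequences for ISS. Section 5 proves optimality.

Several ingredients are classical. Balanced bisection was used for conditional bases by McCarthy and Schwartz [17]. The weighted trees come from Gilbert and Moore [9]. Our integral condition resembles Nakano's criterion for variable exponent sequence spaces [23]. The counterexamples are quantitative versions of the constructions of McIntosh and Yagi [19] and of Babenko [3], the latter combined with diagonal generators as in [2].

**Notation.** The spaces $X$ and $U$ are complex Hilbert spaces, and $L(U,X)$ is the space of bounded operators from $U$ to $X$. For a generator $A$ we write $J_\lambda:=\lambda(\lambda-A)^{-1}$. The symbol $\lesssim$ hides constants that do not depend on the variables under consideration, and $\simeq$ denotes a two-sided estimate. We set $e^{-c/0}:=0$ for $c>0$.

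## 2 Linear analytic systems and their Lyapunov functions

Let $A$ generate a strongly continuous semigroup $T$ on $X$, and let $B\in L(U,X_{-1})$, where $X_{-1}$ is the extrapolation space. We consider mild solutions of the system $\Sigma(A,B)$ given by
$$\dot x(t)=Ax(t)+Bu(t),\qquad x(0)=x_0.$$
The operator $B$ is *2-admissible* if $\int_0^tT_{-1}(t-s)Bu(s)\,ds\in X$ for all $t>0$ and $u\in L^2(0,t;U)$. It is *$C$-admissible* if this holds for continuous $u$. The system is $L^2$-ISS if and only if $T$ is exponentially stable and $B$ is 2-admissible [12, Proposition 2.10].

**Definition 1** ([22]). Let $B$ be $C$-admissible. A function $V(x)=\langle Px,x\rangle$, with $P\in L(X)$ positive and boundedly invertible, is a *coercive quadratic $L^2$-ISS Lyapunov function* if there are $a_1,a_2>0$ such that
$$\dot V_u(x)\le-a_1\|x\|^2+a_2\|u(0)\|^2$$
for all $x\in X$ and all continuous $u$. Here $\dot V_u$ is the upper right Dini derivative along the solution. For $B=0$, we call $V$ a *coercive quadratic Lyapunov function*.

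Suppose that $T$ is a bounded analytic semigroup, so that $-A$ is sectorial of some angle $\varphi_0<\pi/2$. Fix $\varphi\in(\varphi_0,\pi/2)$. Let $H_0^\infty$ consist of the holomorphic functions on $\{|\arg z|<\varphi\}$ that are $O(\min\{|z|^\beta,|z|^{-\beta}\})$ for some $\beta>0$. For $g\in H_0^\infty$, the operator $g(-A)$ is a Cauchy integral over the boundary $\Gamma$ of an intermediate sector. Hence
$$\|g(-A)\|\lesssim\int_\Gamma|g(z)|\,\frac{|dz|}{|z|}. \tag{2}$$
The Lyapunov candidate of [22] is
$$W(x):=\int_0^\infty\|(-A)^{1/2}T(t)x\|^2\,dt.$$

We use the following known results.

**Proposition 2.**

(i) If $T$ is exponentially stable, then $\Sigma(A,0)$ has a coercive quadratic Lyapunov function if and only if $T$ is similar to a contraction semigroup. A coercive quadratic $L^2$-ISS Lyapunov function implies $L^2$-ISS. See [22, Sections 2 and 4].

(ii) Let $T$ be bounded analytic and $A$ injective. For every nonzero $\psi\in H_0^\infty$ we have $\int_0^\infty\|\psi(-tA)x\|^2\frac{dt}t\simeq W(x)$. Moreover, as an improper integral,
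$$\int_0^\infty\psi(-tA)x\,\frac{dt}t=\Big(\int_0^\infty\psi(t)\frac{dt}t\Big)x.$$
See [18, 19] and [10, Chapters 5–7].

(iii) If $A$ is injective and $T$ is similar to a contraction semigroup, then $(-A)^{is}$ is bounded for all $s\in\mathbb R$. See [10, Section 7.1].

(iv) Let $T$ be exponentially stable and analytic, and suppose that $\int_0^\infty\|(-A^*)^{1/2}T(t)^*x\|^2dt\lesssim\|x\|^2$. Then $B$ is 2-admissible if and only if
$$\sup_{\lambda>0}\sqrt\lambda\,\|(\lambda-A_{-1})^{-1}B\|<\infty. \tag{3}$$
This is the dual form of Le Merdy's theorem [15].

## 3 Coercive quadratic Lyapunov functions for almost dissipative generators

Throughout this section, $A$ generates a bounded analytic semigroup. We measure the failure of dissipativity separately at each frequency.

**Definition 3.** For $\lambda>0$, the *dissipativity defect* $\delta_A(\lambda)$ is the smallest $\delta\ge0$ such that
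$$2\operatorname{Re}\langle Ax,x\rangle\le\delta\big(\lambda\|x\|^2+\lambda^{-1}\|Ax\|^2\big),\qquad x\in D(A).$$

We have $0\le\delta_A\le1$, and $\delta_A=0$ precisely when $A$ is dissipative. The definition also gives
$$\delta_A(\mu)\le\max\{\lambda/\mu,\mu/\lambda\}\,\delta_A(\lambda). \tag{4}$$
In particular, $\delta_A$ is continuous.

**Theorem 4.** *Let $A$ be injective and generate a bounded analytic semigroup $T$ on a Hilbert space. Suppose that for some $c>0$,*
$$\int_0^\infty\exp\Big(-\frac c{\delta_A(\lambda)}\Big)\frac{d\lambda}\lambda<\infty. \tag{5}$$
*Then $W(x)\simeq\|x\|^2$, the same holds with $A^*$ in place of $A$, and $T$ is similar to a contraction semigroup.*

The proof needs two lemmas. The first bounds the energy created by a single split. Put
$$M:=\sup_{\lambda>0}\big(\|J_\lambda\|^2+\|I-J_\lambda\|^2\big)<\infty.$$

**Lemma 5.** *For all $\lambda>0$ and $x\in X$,*
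$$\|J_\lambda x\|^2+\|(I-J_\lambda)x\|^2\le\big(1+M\delta_A(\lambda)\big)\|x\|^2. \tag{6}$$
*The same inequality holds with $J_\lambda^*$ in place of $J_\lambda$.*

**Proof.** Let $y=J_\lambda x$ and $z=x-y=-\lambda^{-1}Ay$. Then
$$\|y\|^2+\|z\|^2=\|x\|^2+2\lambda^{-1}\operatorname{Re}\langle Ay,y\rangle\le\|x\|^2+\delta_A(\lambda)\big(\|y\|^2+\|z\|^2\big),$$
which gives (6). By the parallelogram law, (6) is equivalent to $\|2J_\lambda-I\|^2\le1+2M\delta_A(\lambda)$. This condition is invariant under taking adjoints. $\square$

Splitting at the frequencies $2^n$ in their natural order would require $\sum_n\delta_A(2^n)<\infty$. The second lemma provides a much better order.

Consider the set $\{0,\dots,N\}$, and say that *cut $n$* separates $n-1$ from $n$. A *splitting tree* divides this set at one cut, then divides each part in the same way, and continues until only singletons remain. The *path of $k$* is the set of cuts applied to those parts that contain $k$.

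**Lemma 6.** *Let $b>0$, $R\ge1$ and $d_1,\dots,d_N\in(0,1]$ satisfy $\sum_ne^{-b/d_n}\le R$. Then there is a splitting tree such that, for every $k$,*
$$\sum_{n\in\operatorname{path}(k)}d_n\le3b+\log_2R+5.$$

**Proof.** We first recall the construction of [9]. Suppose that consecutive objects have positive weights $p_j$ with sum one. Place intervals of lengths $p_j$ consecutively in $[0,1)$, and separate their midpoints by repeated halving of $[0,1)$. Midpoint $j$ is isolated once the dyadic interval containing it has length at most $p_j/2$. Discarding halvings that separate nothing, we obtain a splitting tree in which the path of object $j$ has at most $\log_2(1/p_j)+2$ cuts.

For $k\in\{0,\dots,N\}$, let $\hat d_k$ be the largest value of $d_n$ among the one or two cuts adjacent to $k$. Put $w_k=e^{-b/\hat d_k}$ and $w(E)=\sum_{k\in E}w_k$. The total weight is at most $2R$.

Say that cut $n$ has *class* $i\ge0$ if $2^{-i-1}<d_n\le2^{-i}$. The cuts of class at least $i$ divide $\{0,\dots,N\}$ into intervals, which we call *$i$-cells*. For large $i$ there is just one cell. For $i$ decreasing to zero, split every $(i+1)$-cell into its $i$-cells by the construction above, using the normalized weights $w$. This step uses only cuts of class $i$. The result is a splitting tree of $\{0,\dots,N\}$.

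Fix $k$. Let $E_i$ be the $i$-cell containing $k$, and let $i_k$ be the class corresponding to $\hat d_k$. Every cut adjacent to $k$ has class at least $i_k$, so $E_{i_k}=\{k\}$. Therefore
$$\sum_{n\in\operatorname{path}(k)}d_n\le\sum_{i\ge i_k}2^{-i}\Big(\log_2\frac{w(E_{i+1})}{w(E_i)}+2\Big)\le2^{-i_k}\log_2\frac{2R}{w_k}+4.$$
Since $2^{-i_k}\le\min\{1,2\hat d_k\}$, the right-hand side is at most $\log_2(2R)+2b/\log2+4$. $\square$

**Proof of Theorem 4.** For $n\in\mathbb Z$, define
$$d_n:=\max\Big\{\frac1{1+|n|},\ \sup_{2^n\le\lambda\le2^{n+1}}\delta_A(\lambda)\Big\}.$$
By (4), the supremum is at most $2\delta_A(\lambda)$ for each $\lambda\in[2^n,2^{n+1}]$. Thus (5) implies
$$R:=1+\sum_{n\in\mathbb Z}e^{-2c/d_n}<\infty.$$
Set $\ell:=6c+\log_2R+5$.

*Step 1: Splitting the state.* Fix $s\in[1,2]$ and $N\in\mathbb N$, and put $\lambda_n=s2^n$. Lemma 6 gives a splitting tree of $\{-N,\dots,N\}$ whose path sums are at most $\ell$.

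Attach a vector $x$ to the whole set. When a part carrying the vector $y$ is divided at cut $n$, attach $J_{\lambda_n}y$ to its lower part and $(I-J_{\lambda_n})y$ to its upper part. The singleton $\{k\}$ then carries $\Psi_kx$. Here $\Psi_k$ is a product of factors $J_{\lambda_n}$ with $n>k$ and factors $I-J_{\lambda_n}$ with $n\le k$, and each $n$ occurs at most once.

Applying (6) at every division gives
$$\sum_{|k|\le N}\|\Psi_kx\|^2\prod_{n\in\operatorname{path}(k)}(1+Md_n)^{-1}\le\|x\|^2.$$
Consequently,
$$\sum_{|k|\le N}\|\Psi_kx\|^2\le e^{M\ell}\|x\|^2. \tag{7}$$

*Step 2: Removing the dependence on the tree.* Let $p(z)=1/(1+z)$ and $q(z)=z/(1+z)$. Then $J_\lambda=p(-A/\lambda)$ and $I-J_\lambda=q(-A/\lambda)$. Both functions have modulus at most one on the right half-plane. Define
$$\psi(z):=p(z)q(z)\prod_{m\ge1}p(2^{-m}z)\prod_{m\le0}q(2^{-m}z).$$
The products converge locally uniformly for $\operatorname{Re}z>0$, because their factors tend to one geometrically. Moreover, $|\psi|\le|pq|$ and $\psi>0$ on $(0,\infty)$. So $\psi$ is a nonzero element of $H_0^\infty$.

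We have
$$\psi(z/\lambda_k)=(pq)(z/\lambda_k)\prod_{n>k}p(z/\lambda_n)\prod_{n\le k}q(z/\lambda_n).$$
Every factor of $\Psi_k$ occurs in one of the last two products. Deleting these factors leaves a function $g_k$ with
$$\psi(-A/\lambda_k)=g_k(-A)\Psi_k,\qquad|g_k(z)|\le|(pq)(z/\lambda_k)|.$$
By (2), the norms $\|g_k(-A)\|$ are bounded independently of $k$, $N$ and $s$. Using (7) and letting $N\to\infty$, we obtain
$$\sum_{k\in\mathbb Z}\|\psi(-A/(s2^k))x\|^2\lesssim\|x\|^2.$$
Integration over $s\in[1,2]$ with respect to $ds/s$ yields
$$\int_0^\infty\|\psi(-tA)x\|^2\frac{dt}t\lesssim\|x\|^2. \tag{8}$$
By the second assertion of Lemma 5, the same argument proves (8) for $A^*$.

*Step 3: Coercivity.* Put $c_\psi=\int_0^\infty\psi(t)^2\,dt/t>0$. Since $\psi$ is real on $(0,\infty)$, we have $\psi(-tA)^*=\psi(-tA^*)$. Proposition 2(ii), applied to $\psi^2$, and (8) for $A^*$ give
$$c_\psi\|x\|^2=\int_0^\infty\langle\psi(-tA)x,\psi(-tA^*)x\rangle\frac{dt}t\lesssim\|x\|\Big(\int_0^\infty\|\psi(-tA)x\|^2\frac{dt}t\Big)^{1/2}.$$
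Thus (8) is two-sided, and Proposition 2(ii) shows that $W(x)\simeq\|x\|^2$. The roles of $A$ and $A^*$ can be exchanged. Finally, $W^{1/2}$ is an equivalent Hilbert norm and $W(T(t)x)\le W(x)$. Hence $T$ is similar to a contraction semigroup. $\square$

## 4 Energy, overshoot and perturbation criteria

We now turn (5) into conditions that can be checked on a given system.

**Theorem 7.** *Let $A$ generate an exponentially stable analytic semigroup $T$ on a Hilbert space. Suppose that one of the following holds for some $c>0$.*

**(E)** *The energy estimate (1) holds with $C(\varepsilon)=\exp(\exp(c/\varepsilon))$.*

**(O)** *$\|T(t)\|\le1+c\,(\log\log\frac1t)^{-2}$ for all sufficiently small $t>0$.*

**(P)** *There is a generator $A_0$ of a semigroup similar to a contraction semigroup such that, for all sufficiently large $\lambda$,*
$$\|\lambda(\lambda-A)^{-1}-\lambda(\lambda-A_0)^{-1}\|\le\frac c{\log\log\lambda}.$$

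*Then the conclusions of Theorem 4 hold, and $W$ is a coercive quadratic Lyapunov function for $\Sigma(A,0)$.*

**Proof.** Since $A$ is invertible, $\delta_A(\lambda)\le2\|A^{-1}\|\lambda$. So the integral in (5) converges at zero. If
$$\delta_A(\lambda)\le\frac b{\log\log\lambda}\quad\text{for large }\lambda, \tag{9}$$
then $e^{-2b/\delta_A(\lambda)}\le(\log\lambda)^{-2}$, and (5) holds with the constant $2b$. We verify (9) in each case.

Under (E), we have $\delta_A(\lambda)\le\varepsilon+2C(\varepsilon)/\lambda$. The choice $\varepsilon=2c/\log\log\lambda$ gives $C(\varepsilon)=e^{\sqrt{\log\lambda}}$, and (9) follows.

Under (O), split the integral $J_\mu=\int_0^\infty\mu e^{-\mu t}T(t)\,dt$ at $t=\mu^{-1/2}$. This gives
$$\|J_\mu\|\le1+O\big((\log\log\mu)^{-2}\big).$$
Whenever $\|J_\mu\|\le1+\eta$ with $\eta\ge0$, we have $\|x-\mu^{-1}Ax\|^2\ge(1-2\eta)\|x\|^2$ on $D(A)$. Expanding the square yields
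$$2\operatorname{Re}\langle Ax,x\rangle\le2\eta\mu\|x\|^2+\mu^{-1}\|Ax\|^2.$$
Hence
$$\delta_A(h\mu)\le\max\{2\eta/h,\ h\},\qquad h>0. \tag{10}$$
Take $h=1/\log\log\lambda$ and $\mu=\lambda/h$. Then $\eta\lesssim h^2$, which proves (9).

Under (P), pass to an equivalent inner product in which $A_0$ is dissipative. This changes only the constant in (P), and it does not affect the conclusions. Now $\|2\lambda(\lambda-A_0)^{-1}-I\|\le1$. Therefore $\|2J_\lambda-I\|^2\le1+\eta$ with $0\le\eta\lesssim1/\log\log\lambda$. Since $2J_\lambda-I=(\lambda+A)(\lambda-A)^{-1}$, we obtain
$$4\lambda\operatorname{Re}\langle Ax,x\rangle=\|(\lambda+A)x\|^2-\|(\lambda-A)x\|^2\le2\eta\big(\lambda^2\|x\|^2+\|Ax\|^2\big).$$
Thus $\delta_A(\lambda)\le\eta$.

Theorem 4 applies in all three cases. For $t>0$, it follows that
$$\frac d{dt}W(T(t)x)=-\|(-A)^{1/2}T(t)x\|^2\le-2aW(T(t)x) \tag{11}$$
with some $a>0$. So $W$ is a coercive quadratic Lyapunov function. $\square$

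Condition (P) covers both distributed perturbations and feedback through unbounded input operators.

**Corollary 8.** *Let $A_0$ generate an analytic semigroup that is similar to a contraction semigroup. Let $A$ be one of the following operators.*

(i) *$A=A_0+F$, where $F:D(A_0)\to X$ is linear and*
$$\|Fx\|\le\varepsilon\|A_0x\|+C(\varepsilon)\|x\|,\qquad x\in D(A_0),\ \varepsilon\in(0,1], \tag{12}$$
*with $C(\varepsilon)=\exp(\exp(c/\varepsilon))$ for some $c>0$.*

(ii) *$A$ is the part in $X$ of $(A_0)_{-1}+BK$, where $K\in L(X,U)$ and $\|(\lambda-(A_0)_{-1})^{-1}B\|=O(1/\log\log\lambda)$.*

*If the semigroup generated by $A$ is exponentially stable, then it has a coercive quadratic Lyapunov function.*

**Proof.** Either $A$ or $A^*$ is a perturbation of an analytic generator with relative bound zero. Hence $A$ generates an analytic semigroup. In case (i), the choice $\varepsilon=2c/\log\log\lambda$ gives $\|F(\lambda-A_0)^{-1}\|\lesssim1/\log\log\lambda$. In both cases, (P) follows from the Neumann series for $(\lambda-A)^{-1}$. $\square$

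To include inputs, we correct $W$ by a controllability Gramian, a standard device in linear systems theory.

**Corollary 9.** *Under the assumptions of Theorem 7, let $U$ be a Hilbert space and $B\in L(U,X_{-1})$. The following statements are equivalent.*

(i) *$\Sigma(A,B)$ is $L^2$-ISS.*

(ii) *The resolvent estimate (3) holds.*

(iii) *$B$ is $C$-admissible and $\Sigma(A,B)$ has a coercive quadratic $L^2$-ISS Lyapunov function.*

**Proof.** Theorem 7 and Proposition 2 give (i) $\Leftrightarrow$ (ii) and (iii) $\Rightarrow$ (i).

Assume (i), and write $W(x)=\langle P_0x,x\rangle$. By (11), $\|P_0^{1/2}e^{at}T(t)P_0^{-1/2}\|\le1$. Decrease $a>0$ so that $T_a(t):=e^{at}T(t)$ is exponentially stable. Taking adjoints gives $T_a(t)P_0^{-1}T_a(t)^*\le P_0^{-1}$.

The operators
$$\Phi_tv:=\int_0^te^{a(t-s)}T_{-1}(t-s)Bv(s)\,ds$$
are bounded from $L^2(0,t;U)$ to $X$, uniformly in $t$. Thus $\Phi_t\Phi_t^*$ increases to a bounded operator $G$, which satisfies $G=\Phi_t\Phi_t^*+T_a(t)GT_a(t)^*$. For $Q:=P_0^{-1}+G$, we conclude that
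$$T_a(t)QT_a(t)^*+\Phi_t\Phi_t^*\le Q.$$
This says that $(y,v)\mapsto Q^{-1/2}\big(T_a(t)Q^{1/2}y+\Phi_tv\big)$ is a contraction. Apply it to $y=e^{-at}Q^{-1/2}x_0$ and $v(s)=e^{-a(t-s)}u(s)$. The coercive function $V(x):=\langle Q^{-1}x,x\rangle$ then satisfies
$$V(x(t))\le e^{-2at}V(x_0)+\int_0^t\|u(s)\|^2ds.$$
For continuous $u$, this implies $\dot V_u(x_0)\le-2aV(x_0)+\|u(0)\|^2$. $\square$

**Example 10** (Coupled diffusion with rough coefficients and Neumann input). Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, and let $H$ be a Hilbert space of any dimension. Consider the $H$-valued equation
$$w_t=a(\xi)(\Delta w-w)\ \text{ in }\Omega,\qquad\partial_\nu w=u\ \text{ on }\partial\Omega,$$
with $X=L^2(\Omega;H)$ and $U=L^2(\partial\Omega;H)$. Assume that $a:\mathbb R^d\to L(H)$ is bounded, that $\operatorname{Re}a(\xi)\ge\kappa I$ with $\kappa>0$, and that
$$\|a(\xi)-a(\xi')\|\lesssim\frac1{\log\log(1/|\xi-\xi'|)}\quad\text{for small }|\xi-\xi'|.$$

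Here $A=-aL$, where $L=I-\Delta$ carries Neumann conditions. The numerical range of $a^{-1}$ lies in a compact subset of the open right half-plane. The Lax–Milgram lemma, applied to $\lambda a^{-1}+L$, therefore gives $\|(\lambda-A)^{-1}\|\lesssim(1+|\lambda|)^{-1}$ on a sector of half-angle greater than $\pi/2$. So $T$ is analytic and exponentially stable.

Let $a_r$ be a mollification of $a$ at a small scale $r$. Then $\operatorname{Re}a_r\ge\kappa I$ and $\|\nabla a_r\|_\infty\lesssim1/r$. Integration by parts gives
$$\operatorname{Re}\langle a_rLw,w\rangle\ge\kappa\|w\|_{H^1}^2-C_1r^{-1}\|\nabla w\|\|w\|\ge-C_2r^{-2}\|w\|^2.$$
Since $\|Lw\|\le\kappa^{-1}\|Aw\|$, it follows that
$$\operatorname{Re}\langle Aw,w\rangle\le\frac{C_3}{\log\log(1/r)}\|Aw\|\|w\|+C_2r^{-2}\|w\|^2.$$
Taking $r=\exp(-\exp(C_4/\varepsilon))$ with $C_4$ large proves (E).

The input operator is $B=-A_{-1}\mathcal N$, where $\mathcal N$ is the Neumann map of $I-\Delta$. By the trace theorem, $\mathcal N$ maps $U$ boundedly into $D(L^\theta)$ for every $\theta<3/4$. As $D(A)=D(L)$, it also maps into $D((-A)^\theta)$ for every such $\theta$. Hence (3) holds, and the system has a coercive quadratic $L^2$-ISS Lyapunov function.

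For scalar coefficients, heat kernel methods give a bounded calculus without any continuity assumption [8]. The argument above needs no kernel estimates and allows infinitely many coupled equations.

**Remark 11** (Discrete time). Let $S\in L(X)$ be a Ritt operator, that is, $\sup_n(\|S^n\|+n\|S^n(I-S)\|)<\infty$. Suppose that
$$\mu\|(1+\mu-S)^{-1}\|\le1+O\big((\log\log\tfrac1\mu)^{-2}\big),\qquad\mu\downarrow0.$$
Then $S$ is similar to a contraction.

Indeed, $A=S-I$ generates a bounded analytic semigroup, and $\delta_A(\lambda)\le2\|A\|/\lambda$. Near zero, (10) with $h=1/\log\log\frac1\lambda$ gives $\delta_A(\lambda)\lesssim h$. Thus (5) holds. We have $X=\ker A\oplus\overline{\operatorname{ran}A}$. On the second summand, Theorem 4 shows that $I-S$ has a bounded $H^\infty$-calculus, which for Ritt operators implies similarity to a contraction [16]. This gives an explicit rate in the setting of [6] when $S$ is a Ritt operator.

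## 5 Optimality of the rates

We show that each rate in Theorem 7 is exact. By Proposition 2(i) and (iii), a coercive quadratic Lyapunov function cannot exist if $f(-A)$ is unbounded for
$$f(z):=z^{i\pi/\log2}.$$
Note that $f(2^n)=(-1)^n$ for $n\in\mathbb Z$.

**Theorem 12.** *In each of the following cases, there is a generator $A$ of an exponentially stable analytic semigroup $T$ on a separable Hilbert space which has compact resolvent, satisfies the stated bounds, and admits no coercive quadratic Lyapunov function.*

(a) *Let $C:(0,1]\to[3,\infty)$ be nonincreasing with*
$$\limsup_{\varepsilon\to0}\varepsilon\log\log C(\varepsilon)=\infty.$$
*Then $A=A_0+F$, with $A_0$ negative and self-adjoint, can be chosen to satisfy both (1) and (12).*

(b) *Let $\eta:[1,\infty)\to(0,\infty)$ be nonincreasing, with $\lambda\eta(\lambda)$ nondecreasing and*
$$\limsup_{\lambda\to\infty}\eta(\lambda)\log\log\lambda=\infty.$$
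*Then $A$ can be chosen such that $\|\lambda(\lambda-A)^{-1}-\lambda(\lambda-A_0)^{-1}\|\le\eta(\lambda)$ for all $\lambda\ge1$ and some negative self-adjoint $A_0$.*

(c) *Let $\omega:(0,1]\to(0,\infty)$ be nondecreasing, with $\omega(t)/t$ nonincreasing and*
$$\limsup_{t\to0}\omega(t)\big(\log\log\tfrac1t\big)^2=\infty.$$
*Then $A$ can be chosen such that $\|T(t)\|\le1+\omega(t)$ for all $t\in(0,1]$.*

Each example is a direct sum of matrices. The blocks for (a) and (b) are small perturbations of diagonal matrices.

**Lemma 13.** *Let $m\ge2$, $0<r\le1/4$ and $D=\operatorname{diag}(2^j)_{j=m+1}^{2m}$. There is a matrix $E$ with $\|E\|\le r$ and*
$$\|f((I+E)D)\|\ge\frac r\pi(\log m-1).$$
*The matrices $(I+E)D$ with $\|E\|\le1/4$ are sectorial of angle at most $\pi/4$, uniformly in $m$ and $E$. Their inverses have norm at most $2^{-m}$.*

**Proof.** For $|\arg\lambda|\ge\pi/4$, both $D(\lambda-D)^{-1}$ and $\lambda(\lambda-D)^{-1}$ have norm at most $\sqrt2$. A Neumann series gives uniform sectoriality, even for $\|E\|\le1/2$. The bound on the inverse follows from $\|D^{-1}\|=2^{-m-1}$.

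Let $K_{jk}=1/(\pi(k-j))$ for $j\ne k$, and $K_{jj}=0$. Hilbert's inequality gives $\|K\|\le1$. The function $\zeta\mapsto f((I+\zeta K)D)$ is holomorphic for $|\zeta|<1/2$. Differentiating its Cauchy integral shows that its derivative $Z$ at zero has zero diagonal and entries
$$Z_{jk}=K_{jk}\,2^k\,\frac{(-1)^k-(-1)^j}{2^k-2^j},\qquad j\ne k.$$
Thus $(Zf(D))_{jk}$ vanishes for even $k-j$. For odd $k-j$ it equals
$$\frac2{\pi(k-j)(1-2^{j-k})}>0.$$
Testing on the constant vector and keeping only the entries with $k>j$, we obtain
$$\|Z\|=\|Zf(D)\|\ge\frac2\pi\sum_{\substack{1\le l<m\\ l\text{ odd}}}\Big(\frac1l-\frac1m\Big)\ge\frac{\log m-1}\pi.$$
By Cauchy's estimate, there is $\zeta$ with $|\zeta|=r$ and $\|f((I+\zeta K)D)\|\ge r\|Z\|$. Take $E=\zeta K$. $\square$

The blocks for (c) are diagonal with respect to a slightly non-orthogonal basis.

**Lemma 14.** *For $m\ge2$ and $0<\alpha\le1/2$, there is an operator $A$ on an $m$-dimensional Hilbert space such that, for all $t>0$,*
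$$\|e^{tA}\|\le(1+2\alpha^2)e^{-2^mt},\qquad\|tAe^{tA}\|\le2,\qquad\|A\|\le2\cdot4^m.$$
*Moreover, $\|f(-A)\|\gtrsim m^{\alpha/2}$ with an absolute constant.*

**Proof.** Equip the polynomials of degree less than $m$ with the norm $\|p\|^2=\int_{\mathbb T}|p(z)|^2|1-z|^\alpha|dz|$. Let $\Pi_k$ delete the powers $z^j$ with $j>k$.

We estimate $\Pi_k$ by the argument of Helson and Szegő [11]. Put $\vartheta=\pi\alpha/2$. Suppose that $p$ has degree at most $k$ and that $q$ contains only higher powers. Then $\int_{\mathbb T}q\bar p\,(1-z)^\alpha|dz|=0$. Since $|\arg(1-z)^\alpha|\le\vartheta$, we have
$$\big||1-z|^\alpha-\cos\vartheta\,(1-z)^\alpha\big|\le\sin\vartheta\,|1-z|^\alpha.$$
It follows that $|\langle q,p\rangle|\le\sin\vartheta\,\|p\|\|q\|$, and hence $\|p+q\|\ge\cos\vartheta\,\|p\|$. Therefore
$$\|\Pi_k\|\le\frac1{\cos\vartheta}\le1+2\alpha^2\le\frac32.$$

Define $Az^j=-\mu_jz^j$ with $\mu_j=2^{m+j}$ for $0\le j<m$. Summation by parts gives
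$$g(-A)=\sum_{k=0}^{m-2}\big(g(\mu_k)-g(\mu_{k+1})\big)\Pi_k+g(\mu_{m-1})\Pi_{m-1}.$$
For $g(\mu)=e^{-t\mu}$, the coefficients are nonnegative with sum $e^{-2^mt}$. For $g(\mu)=t\mu e^{-t\mu}$, their absolute values have sum at most $2/e$. For $g(\mu)=\mu$, this sum is at most $4^m$. This proves the three upper bounds.

Finally, let $p(z)=\sum_{j<m}z^j$. Then $(f(-A)p)(z)=\pm p(-z)$. We have
$$\|p\|^2\lesssim\int_0^\pi\min\{m^2,s^{-2}\}\,s^\alpha\,ds\le3m^{1-\alpha}.$$
On the arc of length $2/m$ centred at $-1$, we have $|p(-z)|\gtrsim m$ and $|1-z|^\alpha\ge1$. Thus $\|f(-A)p\|^2\gtrsim m$. $\square$

**Proof of Theorem 12.** For (a) and (b), we choose $m_i\to\infty$ and $r_i\le1/4$ with $r_i\log m_i\to\infty$. With the matrices $D_i$ and $E_i$ from Lemma 13, put
$$A_0=-\bigoplus_iD_i,\qquad F=-\bigoplus_iE_iD_i,\qquad A=A_0+F,$$
all on $D(A_0)$. By that lemma, $A$ has compact resolvent and generates an exponentially stable analytic semigroup, and $f(-A)$ is unbounded. It remains to choose the parameters. We discard finitely many indices whenever necessary.

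(a) Take $\varepsilon_i\to0$ with $\varepsilon_i\log\log C(\varepsilon_i)\to\infty$. Set
$$r_i=\varepsilon_i/2,\qquad m_i=\lfloor\tfrac12\log_2C(\varepsilon_i)\rfloor.$$
Then $r_i\log m_i\to\infty$. Fix $\varepsilon\in(0,1]$. If $\varepsilon_i\le\varepsilon$, then $\|E_iD_ix_i\|\le\frac\varepsilon2\|D_ix_i\|$. Otherwise, $\|E_iD_i\|\le4^{m_i}\le C(\varepsilon_i)\le C(\varepsilon)$. Hence
$$\|Fx\|\le\tfrac\varepsilon2\|A_0x\|+C(\varepsilon)\|x\|,$$
which implies (12). Since $\|A_0x\|\le\frac43\|Ax\|$ and $\operatorname{Re}\langle Ax,x\rangle\le\|Fx\|\|x\|$, it also implies (1).

(b) Take $\lambda_i\to\infty$ with $\eta(\lambda_i)\log\log\lambda_i\to\infty$. Set
$$r_i=\min\{\tfrac14,\tfrac12\eta(\lambda_i)\},\qquad m_i=\lfloor\tfrac12\log_2\lambda_i\rfloor.$$
Again $r_i\log m_i\to\infty$. The monotonicity assumptions give
$$\|E_iD_i(\lambda+D_i)^{-1}\|\le r_i\min\{1,\lambda_i/\lambda\}\le\tfrac12\eta(\lambda),\qquad\lambda\ge1.$$
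As $\|J_\lambda\|\le4/3$, the claim follows from the resolvent identity.

(c) Take $t_i\to0$ with $\omega(t_i)(\log\log\frac1{t_i})^2\to\infty$. Let $A_i$ be the operator of Lemma 14 with
$$\alpha_i=\min\big\{\tfrac12,\sqrt{\omega(t_i)/2}\big\},\qquad m_i=\big\lfloor\tfrac14\log_2(1/t_i)\big\rfloor.$$
Then $A=\bigoplus_iA_i$ generates an exponentially stable analytic semigroup. Its resolvent is compact because $\|A_i^{-1}\|\to0$. Since $\alpha_i\log m_i\to\infty$, the operator $f(-A)$ is unbounded.

For $t_i\le t\le1$, we have $\|e^{tA_i}\|\le1+\omega(t_i)\le1+\omega(t)$. For $t\le t_i$, we use $\|A_i\|\le2t_i^{-1/2}$. We may assume that $4\sqrt{t_i}\le\min\{1,\omega(t_i)\}$. Then
$$\|e^{tA_i}\|\le1+4t\,t_i^{-1/2}\le1+t\,\frac{\omega(t_i)}{t_i}\le1+\omega(t).$$
Taking the supremum over $i$ completes the proof. $\square$

**Remark 15.** The overshoot rate is also exact for the resolvent test in Corollary 9. Let $A$ be as in (c), and put $\tilde A=A\oplus A^*$. This does not change $\|T(t)\|$. By Step 3 in the proof of Theorem 4, estimate (8) must fail for $A$ or for $A^*$. So it fails for $\tilde A^*$. Therefore $B=(-\tilde A_{-1})^{1/2}$ is not 2-admissible, although it satisfies (3).

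## 6 Summary and closing remarks

The table collects the thresholds for exponentially stable analytic semigroups on Hilbert spaces. Among the monotone bounds considered in Theorem 12, the information in the first column guarantees a coercive quadratic Lyapunov function exactly when the condition in the second column holds.

| Available information | Exact threshold |
|---|---|
| Energy estimate (1) | $\log\log C(\varepsilon)=O(1/\varepsilon)$ |
| Perturbation (12) of a dissipative analytic generator | $\log\log C(\varepsilon)=O(1/\varepsilon)$ |
| Distance $\eta(\lambda)$ of $J_\lambda$ from that of a contraction semigroup | $\eta(\lambda)=O(1/\log\log\lambda)$ |
| Overshoot $\lVert T(t)\rVert\le1+\omega(t)$ | $\omega(t)=O((\log\log\frac1t)^{-2})$ |

These are thresholds for classes of systems. An individual system may violate them in a given norm and still have a coercive quadratic Lyapunov function.

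The results help to explain why the analytic counterexamples discussed in [22] are hard to meet in applications. Estimates of the form (1) that come from interpolation, or from mollifying Hölder coefficients, have polynomially growing constants. A counterexample must violate (1) even with doubly exponential constants, and it must do so in every equivalent inner product.
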